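# A Short Proof of the Exact Identifiability Condition for Minimum Error Invariant Causal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

MMSE-ICP estimates the causal parents of a target by the minimally invariant set with the least prediction error. Its identifiability theorem (Nguyen & Sabuncu, 2024) states that it finds all parents whenever they are descendants of the environment. That statement cannot be proved as printed: it fails in a linear Gaussian model with two predictors, and no other algorithm can satisfy it. We prove the exact version instead. Under two regularity conditions on which the original argument also relies, MMSE-ICP returns the parents if and only if no proper subset of them is invariant. Equivalently, each parent must be d-connected to the environment given the other parents. The proof takes one observation about walks, one variance identity and Fubini's theorem.

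## 1 Introduction

Local causal discovery looks for the direct causes $\mathsf{PA}(Y)$ of a single target $Y$. When data come from several environments, indexed by a variable $E$, one can search for *invariant* sets of predictors, given which $Y$ is independent of $E$. Invariant causal prediction (ICP) reports the variables common to all such sets (Peters et al., 2016). This can be uninformative. In Figure 1(a), both $\{X_1\}$ and $\{X_2\}$ are invariant, so ICP reports nothing.

```
(a)                     (b)                  (c)
E → X1 → X2 → Y         E → X1 → X2          E → X1 → Y
                              ↘  ↓                 ↘  ↓
                                 Y                    X2
```

*Figure 1: In all three graphs, every parent of $Y$ descends from $E$. MMSE-ICP finds the parents in (a) and (c), but misses $X_2$ in (b), where $\{X_1\}$ is already invariant. Graphs (b) and (c) can generate the same distribution.*

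Nguyen & Sabuncu (2024), henceforth NS, resolve such cases by comparing minimum mean squared errors (MMSE). Their main result is the following.

> **Claim (NS, Theorem 3.4).** If invariance is tested without error and every parent of $Y$ is a descendant of $E$, then MMSE-ICP returns $\mathsf{PA}(Y)$.

Their argument takes for granted that, under this hypothesis, no proper subset of the parents is invariant. Figure 1(b) shows otherwise, and **the claim is false** (Proposition 3.1).

We show that the property taken for granted is exactly the condition for recovery (Theorem 3.3). Thus, under the assumptions of Section 3.1, we prove the claimed conclusion in every model where it is true, including models that the original hypothesis excludes. The proof is shorter than the original argument and invokes none of its three supporting results.

## 2 Background

Choosing among invariant sets by prediction error appears in Rojas-Carulla et al. (2018). The most predictive invariant set may contain descendants of $Y$ (Pfister et al., 2021), so some restriction is needed to obtain the parents. NS restrict to the minimally invariant sets of Mogensen et al. (2022). A similar optimization over minimal adjustment sets is studied by Rotnitzky & Smucler (2019).

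Patel (2026) identifies the parents by assuming that invariance fails for every set that omits a parent or contains a descendant. This excludes Figure 1(a). That paper also discusses shifts in the law of one parent given the others, a distributional counterpart of the condition in Corollary 3.5.

The ideas in our proof have earlier sources.

- The graphical step is a weak form of the fact that minimal d-separators consist of ancestors (Tian et al., 1998, Theorem 2; Mogensen et al., 2022, Proposition 3.3).
- The variance identity is standard and occurs inside the proof of NS, Corollary 3.2.
- The Fubini step is the classical argument for the intersection property under a positive density (see Pearl, 2009, Section 1.1.5; Peters, 2015).

We prove what we need of each. We know of no earlier correction of the claim.

## 3 Method

### 3.1 Definitions and assumptions

Consider a structural causal model (SCM) with independent noises on a directed acyclic graph. Its nodes are $E$, $Y$ and the predictors $\mathbf X=\{X_1,\dots,X_d\}$. We identify a set of predictors with the corresponding random vector. Write $\mathbf P=\mathsf{PA}(Y)$, and let $\mathsf{DE}(Y)$ and $\mathsf{ND}(Y)$ be the descendants and non-descendants of $Y$, both excluding $Y$.

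A set $\mathbf S\subseteq\mathbf X$ is *invariant* if $Y\perp\!\!\!\perp E\mid\mathbf S$. It is *minimally invariant* if, in addition, it has no invariant proper subset. Its prediction error is $\mathsf{MMSE}(\mathbf S)=\mathbb E\operatorname{Var}(Y\mid\mathbf S)$.

We use the walk form of d-separation (see van der Zander et al., 2019, Section 2.1). A walk may repeat nodes and edges. It is *open given* $\mathbf S$ if the node at each interior position belongs to $\mathbf S$ exactly when that position is a collider ($\to\cdot\leftarrow$). Two nodes outside $\mathbf S$ are *d-connected* given $\mathbf S$ if an open walk joins them, and *d-separated* otherwise. The only result on graphical models that we use is the global Markov property: in an acyclic SCM with independent noises, d-separation implies conditional independence (Pearl, 2009).

Our assumptions are as follows.

- **(A1)** $E$ has no parent and is not a parent of $Y$. The equation for $Y$ is $Y=f(\mathbf P)+\varepsilon$, where $\varepsilon$ is its noise and both terms have finite variance.
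- **(A2)** Every invariant set d-separates $E$ from $Y$.
- **(A3)** $\mathbf X$ has a strictly positive density on $\mathbb R^d$.

(A1) is the model of NS, with additivity required only at $Y$. (A2) is faithfulness for the single pair $E,Y$. NS do not list it, but they use it in the first line of the proof of their Lemma 3.3. (A3) is our reading of their assumption that the noise has unbounded support, as Gaussian noise does. It holds when all noises are additive with strictly positive densities, because the density of $(\mathbf X,Y)$ given $E$ is then a product of positive factors. Section 4 shows that neither (A2) nor (A3) can simply be dropped.

The variables in $\mathsf{ND}(Y)$, which include $E$, are functions of noises other than $\varepsilon$. Hence $\varepsilon$ is independent of $\mathsf{ND}(Y)$. In particular,

$$
\text{if } \mathbf T\subseteq\mathbf P \text{ and } Y=h(\mathbf T)+\varepsilon \text{ almost surely, then } \mathbf T \text{ is invariant.}\tag{1}
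$$

### 3.2 MMSE-ICP and the original claim

MMSE-ICP (NS, Algorithm 1) visits the subsets of $\mathbf X$ from smallest to largest. It stores each invariant set that contains no previously stored set, and it returns a stored set of least MMSE. As in NS, tests and errors are taken to be exact.

A minimally invariant set is always stored. Any other invariant set contains a minimally invariant one, which was stored earlier, so it is skipped. Therefore **MMSE-ICP minimizes the MMSE over the minimally invariant sets.** Its early exit, which returns $\emptyset$ when $\emptyset$ is invariant, agrees with this description.

**Proposition 3.1 (Counterexample).** *There are two linear Gaussian SCMs that satisfy the assumptions of NS, (A1)–(A3) and $\mathsf{PA}(Y)\subseteq\mathsf{DE}(E)$, and that have the same distribution but different sets $\mathsf{PA}(Y)$. No algorithm can identify the parents in both.*

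*Proof.* Let $E\sim\text{Bernoulli}(1/2)$ and $N_1,N_2,N_3\sim N(0,1)$ be independent. The first model has the graph in Figure 1(b):

$$
X_1=E+N_1,\qquad X_2=X_1+N_2,\qquad Y=\tfrac12(X_1+X_2)+\tfrac{\sqrt3}{2}N_3 .
$$

The second is obtained by exchanging the names $X_2$ and $Y$, and has the graph in Figure 1(c). The parent sets are $\{X_1,X_2\}$ and $\{X_1\}$, both contained in $\mathsf{DE}(E)$.

In either model, the pair $(X_2,Y)$ given $(E,X_1)$ is Gaussian with mean $(X_1,X_1)$, unit variances and covariance $1/2$. The two distributions therefore coincide.

All assumptions except (A2) are immediate. In both graphs, $\{X_1\}$ and $\{X_1,X_2\}$ d-separate $E$ from $Y$. The other two sets are not invariant, since $\mathbb E[Y\mid E]=E$ and $\mathbb E[Y\mid E,X_2]=(E+3X_2)/4$. So (A2) holds. ∎

Here $\{X_1\}$ is the only minimally invariant set, so in the first model MMSE-ICP misses the parent $X_2$.

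### 3.3 Identifying the causal parents

**Lemma 3.2.** *Assume (A1). If $\mathbf T\subseteq\mathbf X\setminus\mathsf{DE}(Y)$, then every walk from $E$ to $Y$ that is open given $\mathbf T$ avoids $\mathsf{DE}(Y)$.*

*Proof.* The walk begins and ends outside $\mathsf{DE}(Y)$, and no edge points out of $\mathsf{DE}(Y)$. A maximal stretch of the walk inside $\mathsf{DE}(Y)$ would thus have the form $\to\cdots\leftarrow$. It would contain a collider, which is not in $\mathbf T$. ∎

**Theorem 3.3 (Identifiability).** *Under (A1)–(A3), MMSE-ICP returns $\mathbf P$ if and only if no proper subset of $\mathbf P$ is invariant. In that case the minimizer is unique.*

*Proof.* The output is minimally invariant, so the condition is necessary. Conversely, assume the condition. By (1), $\mathbf P$ is minimally invariant. Let $\mathbf S$ be any minimally invariant set with $\mathsf{MMSE}(\mathbf S)\le\mathsf{MMSE}(\mathbf P)=\operatorname{Var}\varepsilon$. We show that $\mathbf S=\mathbf P$.

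By Lemma 3.2, a walk from $E$ to $Y$ that is open given $\mathbf S\setminus\mathsf{DE}(Y)$ is also open given $\mathbf S$. By (A2), there is no such walk. So $\mathbf S\setminus\mathsf{DE}(Y)$ is invariant, and minimality gives $\mathbf S\subseteq\mathsf{ND}(Y)$.

It follows that $\varepsilon$ is independent of $(\mathbf P,\mathbf S)$, so

$$
\mathsf{MMSE}(\mathbf S)=\operatorname{Var}\varepsilon+\mathbb E\operatorname{Var}\big(f(\mathbf P)\mid\mathbf S\big).
$$

The last term must vanish. That is, $f(\mathbf P)=g(\mathbf S)$ almost surely for some measurable $g$.

By (A3), this equality holds almost everywhere on $\mathbb R^d$. By Fubini's theorem, we can fix the coordinates outside $\mathbf P$ so that it holds for almost every value of $\mathbf P$. This gives $f(\mathbf P)=h(\mathbf P\cap\mathbf S)$ almost surely for some $h$, so $\mathbf P\cap\mathbf S$ is invariant by (1). Since $\mathbf P$ and $\mathbf S$ are both minimally invariant, $\mathbf P=\mathbf P\cap\mathbf S=\mathbf S$. ∎

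**Remark 3.4.** (A3) is not needed if the distribution is fully faithful, meaning that every conditional independence comes from a d-separation. The last paragraph of the proof is then replaced as follows. Since $Y=g(\mathbf S)+\varepsilon$, a parent outside $\mathbf S$ would be independent of $Y$ given $\mathbf S$, although adjacent to $Y$. So $\mathbf P\subseteq\mathbf S$, and minimality gives equality.

### 3.4 Reading the condition from the graph

Since $E$ has no parent, the hypothesis $\mathbf P\subseteq\mathsf{DE}(E)$ says that each parent is d-connected to $E$ given the empty set. The correct hypothesis conditions on the other parents.

**Corollary 3.5.** *Under (A1)–(A3), MMSE-ICP returns $\mathbf P$ if and only if every $Z\in\mathbf P$ is d-connected to $E$ given $\mathbf P\setminus\{Z\}$. In particular, it returns $\mathbf P$ if each parent is reached from $E$ by a directed path that contains no other parent.*

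*Proof.* We check that this condition is equivalent to the one in Theorem 3.3.

Suppose that it holds, and let $\mathbf T\subsetneq\mathbf P$. Choose $Z\in\mathbf P\setminus\mathbf T$ and a walk from $E$ to $Z$ that is open given $\mathbf P\setminus\{Z\}$. Stop the walk at its first node in $\mathbf P\setminus\mathbf T$, and append the edge from that node to $Y$. That node becomes a non-collider outside $\mathbf T$. Each earlier node belongs to $\mathbf T$ exactly when it belongs to $\mathbf P\setminus\{Z\}$. The new walk is therefore open given $\mathbf T$, so $\mathbf T$ is not invariant by (A2).

Conversely, if $\mathbf P\setminus\{Z\}$ is not invariant, then some walk from $E$ to $Y$ is open given this set. By Lemma 3.2, its last edge comes from a parent of $Y$. That parent is a non-collider there, so it is $Z$. Deleting the last edge leaves an open walk from $E$ to $Z$. ∎

## 4 Examples

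These examples concern the hypotheses and are not used in the proofs above. Throughout, $E,N_1,N_2,N_3$ are as in Proposition 3.1.

### 4.1 A parent that does not descend from the environment

Let $X_2=N_2$, $X_1=E+X_2+N_1$ and $Y=X_1+X_2+N_3$. Then

$$
\mathbb E[Y\mid E]=E,\qquad \mathbb E[Y\mid E,X_1]=\tfrac12(3X_1-E),\qquad \mathbb E[Y\mid E,X_2]=E+2X_2 .
$$

So $\mathbf P=\{X_1,X_2\}$ is the only invariant set, and MMSE-ICP returns it although $X_2\notin\mathsf{DE}(E)$. The example also refutes NS, Lemma 3.3, according to which deleting $X_2$ would preserve invariance.

### 4.2 Failure without faithfulness

Let $X_1=E+N_1$, $Y=X_1+N_2$ and $X_2=Y+E/2+N_3$. Then (A1) and (A3) hold. The set $\mathbf P=\{X_1\}$ lies in $\mathsf{DE}(E)$ and is minimally invariant, with error $1$. However, the law of $Y$ given $(E,X_2)$ is $N(2X_2/3,\,2/3)$. So $\{X_2\}$ is minimally invariant with error $2/3$, and MMSE-ICP returns a child of $Y$. Hence (A2) cannot be dropped.

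### 4.3 Failure with merely unbounded support

Let $K_1,K_2$ be Poisson(1) variables, independent of each other and of $(E,N_3)$. Set

$$
X_1=E+K_1,\qquad X_2=X_1+2K_2,\qquad Y=(-1)^{X_2}+N_3 .
$$

The graph is Figure 1(a), and all three noises have unbounded support. Every nonempty set of predictors d-separates $E$ from $Y$, while $\mathbb E[Y\mid E]=(-1)^Ee^{-2}$. So (A1) and (A2) hold, and both singletons are minimally invariant. Since $X_1$ and $X_2$ have the same parity, the non-parent $X_1$ ties with the parent $X_2$ at error $1$. Unbounded support in the literal sense therefore cannot replace (A3). This is a discrete variant of Example 1 in Peters (2015).

## 5 Discussion

The original argument passes through a general error inequality, a description of all descendant-free sets of minimum error, and a case analysis of blocked paths. The key step in the second of these is only asserted, and the third has a false conclusion. Minimality lets us bypass all three. It removes descendants through Lemma 3.2, and it settles ties because the intersection of $\mathbf P$ with any tied candidate is again invariant.

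The main advantage of MMSE-ICP survives the correction. One upstream intervention can reveal all parents, provided that it reaches each of them along a path that avoids the others. The condition in Corollary 3.5 is exact for MMSE-ICP. Methods that exploit nonlinearity or non-Gaussian noise may identify more in particular models, but by Proposition 3.1 none can succeed under $\mathsf{PA}(Y)\subseteq\mathsf{DE}(E)$ alone. Our results assume exact tests and errors, and give no guarantee for finite samples or for the heuristic fastICP search of NS.
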